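# Local-EM and the Resolution of Multiple Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Event counts are often reported on several maps of one region, each with different boundaries. We determine how finely the underlying intensity can be resolved. On a periodic domain in $d$ dimensions, let about $n$ Poisson events be shared equally among $T$ maps whose cells have size of order $\delta$ and regular boundaries. For intensities of Hölder smoothness $\beta$, bounded away from zero and infinity, the minimax integrated squared error is at least of order $\rho^{2\beta}$, where
$$\rho=\max\{n^{-1/(2\beta+d)},\ (\delta^{d+1}/n)^{1/(2\beta+2d+1)},\ \delta T^{-1/d}\}.$$
Independent random maps that satisfy a spectral mixing condition attain this order for all $n$, $T$ and $\delta$, with no logarithmic loss.

For such maps we then study the locally constant local-EM algorithm with a Gaussian kernel, taking $d\le2$, $\beta=2$, $n\delta^{d+4}\ge1$ and $\rho$ small. At an explicit bandwidth, and with high probability, it has a unique fixed point and converges to it geometrically from every positive continuous starting value. The fixed point attains the minimax rate up to a logarithmic factor, which disappears when there are enough maps. When the resolution is much finer than the cells, the fixed point also agrees to first order with a range-restricted Good–Gaskins penalized likelihood estimate.

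Keywords: area censoring; change of support; EMS algorithm; local likelihood; minimax rates; panel counts; penalized likelihood

## 1 Introduction

This paper concerns the estimation of a smooth intensity when each event is known only to lie in a cell of a map, and the map changes during the study. Fan, Stafford and Brown (2011) met this problem with lupus cases in Toronto, where census boundaries were repeatedly redrawn. They overlaid the maps and estimated a single risk surface by a local-EM algorithm. Panel counts have the same form, with each subject's visits defining a map of the time axis.

Many methods now combine such data; see Gotway and Young (2002), Nguyen et al. (2012), Taylor et al. (2018) and Ripstein et al. (2026), who call this the multiple map problem. Do et al. (2015) compare the accuracy of particular areal interpolation rules. A common hope is that different boundaries reveal structure inside the cells. We know of no earlier result that says how much they can reveal, or whether a method in use recovers it.

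Our first theorem gives the minimax rate jointly in the number of events, the number of maps and the cell size. For regular cells on a periodic domain, $T$ maps refine the resolution by a factor of order at most $T^{1/d}$. Below the cell size the problem is also ill-posed, with degree $(d+1)/2$. No arrangement of regular cells avoids these two limits, and well mixed random maps attain both. For $d=1$, $\beta=2$, fixed $\delta$ and many maps, the error is of order $n^{-2/7}$, a rate familiar from density estimation with current status data (Groeneboom et al. 2010).

Our second theorem concerns local-EM itself. Its locally constant form is a continuous version of the EMS algorithm of Silverman et al. (1990). Latham (1995) and Crucinio et al. (2023) establish the existence of fixed points. The global convergence arguments of Braun et al. (2005) and Fan et al. (2011) need a large bandwidth, and for intensities Fan et al. claim only local convergence. Nychka (1990) and Eggermont and LaRiccia (1995) obtain an objective function by changing the smoothing step.

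Fan et al. ask whether local-EM converges and what it maximizes, and they leave its asymptotic accuracy open. We treat all three questions for the unmodified iteration, assuming well mixed maps, $d\le2$, smoothness two, a Gaussian kernel and $n\delta^{d+4}\ge1$. The bandwidths covered can be far smaller than the cells.

Several of our tools are borrowed.

- The exponent $d+1$ is that of Porod's (1951) law in scattering theory. Fourier lower bounds averaged over rotations and dilations go back to Beck (1987) and Montgomery (1994).
- Avoiding logarithms by correcting an estimate with fresh data at increasing resolution is an idea from randomized approximation; see Krieg (2019).
- The EM half of our entropy inequality is classical (Csiszár and Tusnády 1984, Vardi et al. 1985).
- The appendix uses Maurey's sampling argument, stratified as in Makovoz (1996) and applied to likelihoods as in Li and Barron (2000).

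The paper is arranged as follows. The model and the conditions on the maps are in §2, and the minimax rate is derived in §3. In §4 we prove that local-EM is accurate (§4.2), that it converges (§4.3) and that it is paired with a penalized likelihood (§4.4). Examples are given in §5 and limitations are discussed in §6. The appendix contains the probability estimates used in §4.

## 2 Setting and notation

### 2.1 The counts

The region $\mathcal M$ is the torus $\mathbb R^d/\mathbb Z^d$. We write $|S|$ for volume, $f(S)=\int_Sf$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathcal M)$. The Fourier coefficients of $f$ are $\hat f(k)$, $k\in\mathbb Z^d$, and $\preceq$ is the order on self-adjoint operators.

A *map* is a finite Borel partition of $\mathcal M$ into *cells*. We observe maps $\mathcal S_1,\dots,\mathcal S_T$, whose law does not depend on the intensity $\lambda$. Given the maps, we observe independent counts
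$$N_S\sim\text{Poisson}\{(n/T)\lambda(S)\},\qquad S\in\mathcal S_i,\quad i=1,\dots,T,$$
where $n\ge1$ is known. Cells of different maps are regarded as distinct. This is the spatial model of Fan et al. with constant offsets $n/T$. Put
$$y_S=TN_S/n,\qquad \sum\nolimits'=\frac1T\sum_{i=1}^T\sum_{S\in\mathcal S_i}.$$

Fix $0<a<b$ and $L,\beta>0$. The class $\mathcal H^\beta$ consists of the functions with $a\le\lambda\le b$ whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. It is closed and convex in $L^2$. By Jackson's theorem its members satisfy
$$\sum_{|k|>R}|\hat\lambda(k)|^2\le CR^{-2\beta},\qquad R>0. \tag{1}$$

### 2.2 The maps

Let $\partial_tS$ be the set of points within distance $t$ of both $S$ and its complement. Fix $\kappa\ge1$ and let $0<\delta\le1$. A map is *$\delta$-regular* if each cell satisfies
$$\operatorname{diam}S\le\kappa\delta,\qquad |S|\ge\delta^d/\kappa,\qquad |\partial_tS|\le\kappa(t/\delta)|S|\quad(0<t\le\delta).$$
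Cells need not be convex or connected. Such a map has at most $\kappa\delta^{-d}$ cells, and
$$|S\,\triangle\,(S+z)|\le C|z|\,|S|/\delta\quad\text{for all }z. \tag{2}$$
We say that $S$ *cuts* a set if it meets the set without containing it.

Let $\Pi_i$ be the orthogonal projection onto the functions that are constant on the cells of $\mathcal S_i$, and let $\bar\Pi=T^{-1}\sum_i\Pi_i$. Let $Q$ be the operator that multiplies $\hat f(k)$ by $(1+\delta|k|)^{-(d+1)}$. The maps are *well mixed* if they are independent and $\delta$-regular, each has a translation invariant law, and
$$\mathrm E\sum_{S\in\mathcal S_i}\frac{|\hat 1_S(k)|^2}{|S|}\ \ge\ \frac1\kappa(1+\delta|k|)^{-(d+1)}\quad\text{for all }i,k. \tag{3}$$
By translation invariance, (3) says that $\mathrm E\Pi_i\succeq Q/\kappa$. In §5.1 we verify it for Voronoi maps with random position, orientation and scale.

The positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $d,\beta,a,b,L,\kappa$.

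## 3 The resolution of multiple maps

Define
$$\rho=\max\left\{n^{-1/(2\beta+d)},\ \ \Big(\frac{\delta^{d+1}}{n}\Big)^{1/(2\beta+2d+1)},\ \ \frac{\delta}{T^{1/d}}\right\}. \tag{4}$$

**Theorem 3.1.** *Let $d\ge1$ and $\beta>0$. The following hold for all $n\ge1$, $T\ge1$ and $0<\delta\le1$.*

*A. For any $\delta$-regular maps, fixed or random, every estimator $\tilde\lambda$ satisfies*
$$\sup_{\lambda\in\mathcal H^\beta}\mathrm P_\lambda\big(\|\tilde\lambda-\lambda\|^2\ge c\rho^{2\beta}\big)\ge c.$$

*B. There is an estimator $\tilde\lambda$ such that, whenever the maps are well mixed,*
$$\sup_{\lambda\in\mathcal H^\beta}\mathrm E_\lambda\|\tilde\lambda-\lambda\|^2\le C\rho^{2\beta}.$$

The expectation is over both maps and counts. The first term of (4) is the resolution available from exact locations, and the second is a weighted geometric mean of the first term and $\delta$. So if $n\delta^{2\beta+d}\le1$ the first term is largest, and aggregation does not affect the rate. Otherwise $\rho\le\delta$, and extra maps improve the rate until $T$ reaches
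$$T_*=(n\delta^{2\beta+d})^{d/(2\beta+2d+1)}.$$

### 3.1 What one map can see

For $0<r\le\delta$ put
$$\alpha_r=(r/\delta)^{d+1},\qquad W_r=Q+\alpha_rI.$$

**Lemma 3.1.** *Let $\Pi$ be the projection of a $\delta$-regular map, and let $0<r\le\delta$.*

*(a) For $e\in H^1$, $\|e-\Pi e\|\le C\delta\|\nabla e\|$.*

*(b) $\|W_r^{-1/2}\Pi\|_{\rm op}^2\le C(\delta/r)^d$ and $\operatorname{tr}(W_r^{-1}\Pi)\le Cr^{-d}$.*

*(c) For $e\in L^2$, $\alpha_r\|e\|^2\le C\langle e,Qe\rangle+\alpha_r\sum_{|k|>1/r}|\hat e(k)|^2$.*

**Proof:** For (a),
$$\|e-\Pi e\|^2=\sum_S\frac1{2|S|}\int_S\int_S\{e(x)-e(x')\}^2\,\mathrm dx\,\mathrm dx'\le C\delta^{-d}\int_{|z|\le\kappa\delta}\|e(\cdot+z)-e\|^2\,\mathrm dz,$$
and the last integrand is at most $|z|^2\|\nabla e\|^2$.

For (b), let $v=\sum_Sv_S1_S$. By (2),
$$\|v(\cdot+z)-v\|^2\le2\sum_Sv_S^2\,|S\triangle(S-z)|\le C|z|\delta^{-1}\|v\|^2.$$
Averaging over a Gaussian $z$ of scale $1/R$ and using Parseval's identity gives
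$$\sum_{|k|>R}|\hat v(k)|^2\le C(\delta R)^{-1}\|v\|^2.$$
The symbol of $W_r^{-1}$ is at most $\min(1+\delta|k|,\delta/r)^{d+1}$. Splitting the frequencies at $2^j/\delta$, we obtain
$$\langle v,W_r^{-1}v\rangle\le C\Big\{1+\sum_{j\ge0}2^{-j}\min(2^j,\delta/r)^{d+1}\Big\}\|v\|^2\le C(\delta/r)^d\|v\|^2.$$
The trace bound follows because $\Pi$ has rank at most $\kappa\delta^{-d}$.

Part (c) holds because the symbol of $Q$ is at least $2^{-d-1}\alpha_r$ when $|k|\le1/r$. ∎

### 3.2 The lower bound

**Proof of Theorem 3.1A:** Let $A=\max\{\sqrt d,(2\kappa)^{1/d}\}$ and $r=1/\lceil A/\rho\rceil$. Divide $\mathcal M$ into $M=r^{-d}$ cubes of side $r$. In the $j$th cube place a rescaled copy $\varphi_j$ of a fixed smooth, compactly supported function, with $\int\varphi_j=0$ and $\|\varphi_j\|=1$. If $\theta_0=cr^{\beta+d/2}$ with $c$ small, then
$$\lambda_\theta=\frac{a+b}2+\sum_j\theta_j\varphi_j\in\mathcal H^\beta\quad\text{for all }\theta\in[-\theta_0,\theta_0]^M.$$
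Condition on the maps. The Fisher information for $\theta$ has entries $n\sum'\varphi_j(S)\varphi_l(S)/\lambda_\theta(S)$. It is therefore bounded above by the matrix
$$\mathbf J=(n/a)\big[\langle\varphi_j,\bar\Pi\varphi_l\rangle\big]_{j,l}.$$

We claim that at least $M/2$ eigenvalues of $\mathbf J$ are at most $C\theta_0^{-2}$. There are three cases, according to which term of (4) is largest.

If it is the first, then $\operatorname{tr}\mathbf J\le nM/a\le CM\theta_0^{-2}$, which gives the claim.

If it is the second, then $\sqrt d\,r\le\rho\le\delta$. We have $\varphi_j(S)=0$ unless $S$ cuts the $j$th cube, and $\varphi_j(S)^2\le r^d$ always. Hence $\sum_j\varphi_j(S)^2\le|\partial_{\sqrt dr}S|\le C(r/\delta)|S|$, and
$$\operatorname{tr}\mathbf J\le Cn\delta^{-d}(r/\delta)=CnM(r/\delta)^{d+1}\le CM\theta_0^{-2}.$$

If it is the third, then $\operatorname{rank}\mathbf J\le\kappa T\delta^{-d}=\kappa\rho^{-d}\le M/2$. This proves the claim.

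Give the $\theta_j$ independent priors with density $\theta_0^{-1}\cos^2\{\pi\theta_j/(2\theta_0)\}$, whose Fisher information is $\pi^2\theta_0^{-2}$. The van Trees inequality (Van Trees 1968, Gill and Levit 1995) bounds the Bayes error matrix below by the inverse of the sum of the expected and prior information matrices. So any estimator of $\theta$ satisfies
$$\mathrm E|\tilde\theta-\theta|^2\ge\operatorname{tr}(\mathbf J+\pi^2\theta_0^{-2}I)^{-1}\ge cM\theta_0^2.$$
Take $\tilde\theta_j$ to be $\langle\tilde\lambda,\varphi_j\rangle$ truncated to $[-\theta_0,\theta_0]$. Then $|\tilde\theta-\theta|^2$ is at most both $\|\tilde\lambda-\lambda_\theta\|^2$ and $4M\theta_0^2$. Thus $\|\tilde\lambda-\lambda_\theta\|^2\ge cM\theta_0^2\ge c\rho^{2\beta}$ with probability at least $c$. The prior does not depend on the maps, so we may average over their law. ∎

### 3.3 The upper bound

**Proof of Theorem 3.1B:** Given its map, the histogram $Y_i=\sum_{S\in\mathcal S_i}y_S1_S/|S|$ has mean $\Pi_i\lambda$ and covariance operator at most $(bT/n)\Pi_i$. For a batch of $p$ maps, let $Y$ and $\Pi$ be the averages of the $Y_i$ and the $\Pi_i$. Then $Y$ has conditional mean $\Pi\lambda$ and covariance at most $\{bT/(np)\}\Pi$. Lemma 3.1(b) and convexity give
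$$\|W_r^{-1/2}\Pi e\|^2\le C(\delta/r)^d\langle e,\Pi e\rangle,\qquad\operatorname{tr}(W_r^{-1}\Pi)\le Cr^{-d}. \tag{5}$$

*A pilot estimate.* For $\delta\le s\le1$ let $P$ project onto the frequencies $|k|\le c_0/s$. By Lemma 3.1(a), $P\Pi P\succeq P/2$ if $c_0$ is small. Set $f=(P\Pi P)^{-1}PY$, inverting on the range of $P$. Then
$$f-P\lambda=(P\Pi P)^{-1}P\{\Pi(\lambda-P\lambda)+Y-\Pi\lambda\},$$
so (1) gives
$$\mathrm E\|f-\lambda\|^2\le C\{s^{2\beta}+s^{-d}T/(np)\}. \tag{6}$$
Let $m=\lfloor(\delta/\rho)^d\rfloor$, so that $m\le T$, and let $j_0$ be a large integer constant chosen below. If $m\le j_0$ then $\delta\le C\rho$, and (6) with $p=T$ and $s=\max(\rho,\delta)$ proves the result.

*Successive corrections.* Suppose $m>j_0$, and form $m$ disjoint batches of $p=\lfloor T/m\rfloor\ge T/(2m)$ maps. Write $Y^{(j)},\Pi^{(j)}$ for their averages. With $\gamma=(2\beta+d+1)/d$, definition (4) gives
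$$\frac m{n\delta^d}\le\frac{\rho^{-d}}n\le\alpha_\rho\rho^{2\beta}\le\delta^{2\beta}m^{-\gamma}. \tag{7}$$
Compute the pilot estimate from the first batch with $s=\delta$, and let $f_{j_0}$ be its $L^2$ projection onto $\mathcal H^\beta$. By (6) and (7), $\mathrm E\|f_{j_0}-\lambda\|^2\le C\delta^{2\beta}$.

For $j_0\le j\le m$ put
$$r_j=\delta(j_0/j)^{1/d},\qquad\tau_j=c_1(r_j/\delta)^d,\qquad|e|_j^2=\langle e,W_{r_j}e\rangle.$$
For $j>j_0$ let $f_j$ be the projection onto $\mathcal H^\beta$, in the norm $|\cdot|_j$, of
$$f_{j-1}+\tau_jW_{r_j}^{-1}\big(Y^{(j)}-\Pi^{(j)}f_{j-1}\big).$$
Let $e=f_{j-1}-\lambda$, which is independent of the $j$th batch. Projection does not increase the distance to $\lambda$. Expanding the square and using (5), with $c_1$ small, we find
$$\mathrm E\big(|f_j-\lambda|_j^2\mid e\big)\le|e|_j^2-\tau_j\langle e,\mathrm E\Pi^{(j)}e\rangle+C\tau_j\frac m{n\delta^d}.$$
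Both $f_{j-1}$ and $\lambda$ satisfy (1). So (3) and Lemma 3.1(c) give, for a constant $c_2\le1$,
$$\langle e,\mathrm E\Pi^{(j)}e\rangle\ge c_2|e|_j^2-C\alpha_{r_j}r_j^{2\beta}=c_2|e|_j^2-C\delta^{2\beta}(j_0/j)^\gamma.$$
The constants $c_1,c_2$ do not depend on $j_0$. Choose $j_0$ with $c_1c_2j_0\ge\gamma+1$, and let $v_j=\mathrm E|f_j-\lambda|_j^2$. Using $|\cdot|_j\le|\cdot|_{j-1}$, Bernoulli's inequality and (7),
$$v_j\le(1-1/j)^{\gamma+1}v_{j-1}+C\delta^{2\beta}j^{-\gamma-1}.$$
Multiplying by $j^{\gamma+1}$ and summing yields $v_m\le C\delta^{2\beta}m^{-\gamma}$. Therefore
$$\mathrm E\|f_m-\lambda\|^2\le v_m/\alpha_{r_m}\le C\delta^{2\beta}m^{-2\beta/d}\le C\rho^{2\beta}.\qquad∎$$

## 4 Convergence and optimality of local-EM

Let $P_s=\exp(s\Delta)$ be the heat semigroup on $\mathcal M$. Smoothing with the periodic Gaussian kernel $K_h$ of standard deviation $h$ is the operator $P_\varepsilon$ with $\varepsilon=h^2/2$. For positive continuous $f$ define
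$$\ell(f)=\sum\nolimits'y_S\log f(S),\qquad g_f=\sum\nolimits'\frac{y_S1_S}{f(S)},\qquad\mathfrak Mf=fg_f,\qquad Ff=P_\varepsilon\mathfrak Mf.$$
Here $\mathfrak M$ is the EM step, and
$$Ff(x)=\frac1n\sum_i\sum_{S\in\mathcal S_i}N_S\,\mathrm E_f[K_h(X-x)\mid X\in S].$$
Thus $f^{j+1}=Ff^j$ is iteration (3) of Fan et al. in the locally constant case. Define also the penalized log-likelihood of Good and Gaskins (1971),
$$\mathcal L(f)=\ell(f)-\int f-h^2\int|\nabla\sqrt f|^2.$$

**Theorem 4.1.** *Let $d\in\{1,2\}$. There is a constant $A_0\ge1$, and for each $\eta>0$ there are $r_0,c,C>0$, with the following property. Let $\lambda\in\mathcal H^2$, let the maps be well mixed, and let $0<r\le\min(\delta,r_0)$ satisfy*
$$n\ge\delta^{d+1}r^{-(2d+5)},\qquad\text{and either }r=\delta\text{ or }T\ge A_0(\delta/r)^d\log(1/r). \tag{8}$$
*Take $h=\sqrt2\,r(r/\delta)^{(d+1)/2}$. Then, with probability at least $1-\eta$, all of the following hold.*

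*A. $F$ has exactly one positive continuous fixed point $\lambda_h$. For every positive continuous $f^0$ and all $j\ge1$,*
$$\|f^j-\lambda_h\|_\infty\le Ch^{-4}\exp(-ch^2j).$$

*B. $\|\lambda_h-\lambda\|\le Cr^2$.*

*C. Any maximizer $\lambda_h^*$ of $\mathcal L$ over $\{f\in H^1:a/2\le f\le2b\}$ satisfies*
$$\|\lambda_h^*-\lambda_h\|\le C(r/\delta)^{1/2}r^2.$$

**Corollary 4.1.** *Let $d\le2$, $\beta=2$ and $n\delta^{d+4}\ge1$. Let the maps be well mixed and $\rho\to0$. For a suitable bandwidth, uniformly over $\mathcal H^2$,*
$$\|\lambda_h-\lambda\|=O_P\big(\rho^2\{\log(1/\rho)\}^{2/d}\big).$$
*If $T\ge A_0(\delta/\rho)^d\log(1/\rho)$, the bound improves to the minimax order $O_P(\rho^2)$.*

Indeed $\rho\le\delta$ here, and (8) holds for $r=\min[\delta,\rho\{A_0\log(1/\rho)\}^{1/d}]$. Under the extra condition it holds for $r=\rho$.

### 4.1 Three lemmas

For the rest of §4 and in the appendix, the hypotheses of Theorem 4.1 are in force, $r_0$ is sufficiently small, and constants may depend on $\eta$. Write $\alpha=\alpha_r$ and $W=W_r$. Then
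$$\varepsilon=\alpha r^2,\qquad r^5\le\varepsilon\le r^2,\qquad1/n\le\varepsilon r^{d+2}. \tag{9}$$
We use the quadratic forms
$$\|e\|_{(r)}^2=\|e\|^2+r^2\|\nabla e\|^2,\qquad H(e)=\sum\nolimits'y_S\frac{e(S)^2}{|S|^2},\qquad X(e)^2=H(e)+\varepsilon\|\nabla e\|^2.$$
The score at the truth and the normalized log-likelihood ratio are
$$\xi=g_\lambda-1,\qquad Z(f)=\ell(f)-\ell(\lambda)-\int(f-\lambda).$$
Finally let $\psi(x)=x-1-\log x$ and $\Psi(u,f)=\sum'y_S\psi\{f(S)/u(S)\}$. Direct calculation gives
$$\ell(f)-\ell(u)=\langle g_u,f-u\rangle-\Psi(u,f),\qquad\frac{(x-1)^2}{2\max(1,x)}\le\psi(x)\le\frac{(x-1)^2}x. \tag{10}$$

All the probability is contained in the first lemma, which is proved in the appendix.

**Lemma 4.1.** *With probability at least $1-\eta$ the following hold.*

*(a) For all $e\in H^1$, $\langle e,We\rangle\le CX(e)^2$ and $\varepsilon\|e\|_{(r)}+|\langle\xi,e\rangle|\le Cr\sqrt\varepsilon\,X(e)$.*

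*(b) $\|\xi\|\le Cr\sqrt\varepsilon$, $\ \|(I-P_{r^2})\xi\|\le C\varepsilon$ and $\|\xi\|_\infty\le r^{1/2}$.*

*(c) $Z(P_\varepsilon q)\le C\varepsilon$ for all $q\ge0$ with $0<\int q\le2b$.*

We work on this event. Every $\mathfrak Mf$ and every $Ff$ has the same integral $\sum'y_S=\int\lambda g_\lambda$, which lies in $[a/2,2b]$.

For positive continuous $u,f$ write $\mathrm{KL}(u,f)=\int u\log(u/f)$, and put
$$u_s=P_s\mathfrak Mu,\qquad f_s=P_s\mathfrak Mf,\qquad v_s=\log(f_s/u_s),\qquad D(u,f)=\int_0^\varepsilon\!\!\int u_s|\nabla v_s|^2\,\mathrm dx\,\mathrm ds.$$

**Lemma 4.2.** $\displaystyle\mathrm{KL}(Fu,Ff)+D(u,f)\le\int\mathfrak Mu\,\log(u/f)+\ell(f)-\ell(u)$.

**Proof:** The log-sum inequality gives, pointwise,
$$\mathfrak Mu\,\log\frac{\mathfrak Mu}{\mathfrak Mf}\le\sum\nolimits'\frac{y_S1_Su}{u(S)}\log\frac{u/u(S)}{f/f(S)}.$$
On integrating, the right side of the lemma bounds $\mathrm{KL}(\mathfrak Mu,\mathfrak Mf)$. By joint convexity it also bounds $\mathrm{KL}(u_s,f_s)$ for each $s>0$. Integration by parts gives
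$$\frac{\mathrm d}{\mathrm ds}\mathrm{KL}(u_s,f_s)=-\int u_s|\nabla v_s|^2.$$
Integrate from $s$ to $\varepsilon$ and let $s\downarrow0$. ∎

Call a positive continuous $u$ a *reference* if
$$\|\mathfrak Mu-\lambda\|_\infty\le Cr^{1/2},\qquad\mathfrak Mu-\lambda=\zeta_1+\zeta_2\quad\text{with}\quad\|\nabla\zeta_1\|\le Cr,\quad\|\zeta_2\|\le Cr\sqrt\varepsilon. \tag{11}$$
By Lemma 4.1(b), $\lambda$ is a reference, with $\zeta_1=0$ and $\zeta_2=\lambda\xi$. We shall show that fixed points are references too. The constants in the next lemma depend on those in (11). Set
$$\Gamma=r^{-1/10},\qquad p=50,$$
so that $\varepsilon^{-1/p}\le\Gamma$ by (9).

**Lemma 4.3.** *Let $u$ be a reference, let $f$ be positive and continuous, and define $B\ge0$ by $D(u,f)=\varepsilon B^2$.*

*(a) $\|\nabla(Fu-\lambda)\|\le Cr$, and $|\langle Fu-\mathfrak Mu,\varphi\rangle|\le C\varepsilon\|\varphi\|_{(r)}$ for $\varphi\in H^1$.*

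*(b) $\mathrm{KL}(Fu,Ff)\le CB^2$, and $|\langle Fu-\mathfrak Mu,\log(Ff/Fu)\rangle|\le C\varepsilon(B+r^{1/2}B^2)$.*

*(c) If $B\le B_0$ then, with $C$ depending also on $B_0$,*
$$(C\Gamma)^{-1}\le Ff\le C\Gamma,\qquad\|Ff-Fu\|_\infty+\|\nabla(Ff-Fu)\|\le C\Gamma B.$$

*(d) If $a/2\le\mathfrak Mf\le2b$, then $\|\nabla(Ff-Fu)\|\le C(B+r)$.*

**Proof:** (a) We have $|\Delta\lambda|\le C$ and $\|\nabla P_s\zeta_2\|\le s^{-1/2}\|\zeta_2\|$. Hence
$$a/2\le u_s\le2b,\qquad\|\nabla(u_s-\lambda)\|\le Cr\qquad(\varepsilon/4\le s\le\varepsilon). \tag{12}$$
Also $Fu-\mathfrak Mu=(P_\varepsilon-I)(\lambda+\zeta_1+\zeta_2)$. By Parseval's identity its pairing with $\varphi$ is at most
$$\varepsilon\|\Delta\lambda\|\,\|\varphi\|+\varepsilon\|\nabla\zeta_1\|\,\|\nabla\varphi\|+\sqrt\varepsilon\,\|\zeta_2\|\,\|\nabla\varphi\|\le C\varepsilon\|\varphi\|_{(r)}.$$

(b) Choose $s\in[\varepsilon/4,\varepsilon/2]$ such that $v=v_s$ has $\|\nabla v\|\le CB$. For $d\le2$, Trudinger's (1967) inequality states that
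$$\Big\|\varphi-\int\varphi\Big\|_q\le C\sqrt q\,\|\nabla\varphi\|,\qquad2\le q<\infty. \tag{13}$$
Let $\mu$ be the probability measure proportional to $u_s$, and let $\bar v=\int v\,\mathrm d\mu$. By (12) and (13), $v-\bar v$ is sub-Gaussian under $\mu$:
$$\int\exp\{t(v-\bar v)\}\,\mathrm d\mu\le\exp(Ct^2B^2),\qquad t\in\mathbb R. \tag{14}$$
Since $\int f_s=\int u_s$, we have $\int\exp(v)\,\mathrm d\mu=1$, and so $0\le-\bar v\le CB^2$. Thus $\mathrm{KL}(Fu,Ff)\le\mathrm{KL}(u_s,f_s)\le CB^2$.

Next,
$$\partial_tv_t=\Delta v_t+|\nabla v_t|^2+2\nabla v_t\cdot\nabla\log u_t.$$
Duhamel's formula and (12) give $\|v_\varepsilon-P_{\varepsilon-s}v\|_1\le C\varepsilon(B^2+B)$. The function $Fu-\mathfrak Mu$ is bounded by $Cr^{1/2}$, which controls its pairing with this difference. It also has integral zero, so by (a) and (13) its pairing with $P_{\varepsilon-s}v$ is at most $C\varepsilon B$ in absolute value. This proves (b).

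(c) If $B\le B_0$, then (13) and (14) give $\|v\|_{2p}\le CB$ and $\|\exp|v|\,\|_{2p}\le C$. Hence
$$\|f_s\|_p+\|1/f_s\|_p\le C,\qquad\|\exp(v)-1\|_p\le CB,\qquad\|f_s-u_s\|_p\le CB.$$
Moreover
$$\nabla(f_s-u_s)=f_s\nabla v+\{\exp(v)-1\}\nabla u_s \tag{15}$$
has norm at most $CB$ in $L^q$, where $1/q=1/2+1/p$. By Young's inequality, $P_{\varepsilon-s}$ maps $L^p$ to $L^\infty$ and $L^q$ to $L^2$ with norms at most $C\varepsilon^{-d/(2p)}\le C\Gamma$. This gives the upper bounds. The lower bound follows from Jensen's inequality, $1/Ff\le P_{\varepsilon-s}(1/f_s)$.

(d) Now $f_s$ and $|v|$ are bounded by constants. Since $\exp(v)-1$ has $\mu$-mean zero, Poincaré's inequality gives $\|\exp(v)-1\|\le CB$. In (15), write $\nabla u_s=\nabla\lambda+\nabla(u_s-\lambda)$ and use (12). The $L^2$ norm of (15) is then at most $C(B+r)$, and $P_{\varepsilon-s}$ does not increase it. ∎

### 4.2 Accuracy of the fixed points

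**Proof of Theorem 4.1B:** Every $Ff$ is the convolution of $K_h$ with a nonnegative function of the same mass. These functions therefore share a positive lower bound, an upper bound and a Lipschitz constant. The three bounds define a compact convex subset of $C(\mathcal M)$ on which $F$ is continuous. By Schauder's theorem a fixed point exists.

Let $f$ be any fixed point, and put $e=f-\lambda$, $w=\log(f/\lambda)$ and $\varepsilon B^2=D(\lambda,f)$. Apply Lemma 4.2 with $u=\lambda$. It shows that $B$ is finite. Since $\mathrm{KL}(F\lambda,\lambda)\ge\int(F\lambda-\lambda)=\int e$, it also gives, with (10),
$$\varepsilon B^2\le\langle F\lambda-\mathfrak M\lambda,w\rangle+Z(f),\qquad Z(f)=\langle\xi,e\rangle-\Psi(\lambda,f). \tag{16}$$
Write $w=\log(Ff/F\lambda)+\log(F\lambda/\lambda)$. The second term has bounded norm $\|\cdot\|_{(r)}$. Lemmas 4.1(c) and 4.3(a,b) therefore give $B^2\le C(1+B+r^{1/2}B^2)$, so that $B\le C$.

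We now make one calculation and use it twice. Suppose that for some $G\ge1$,
$$(CG)^{-1}\le f\le CG,\qquad\|\nabla e\|\le C(GB+r). \tag{17}$$
Then $\Psi(\lambda,f)\ge cH(e)/G$ by (10). Also $\nabla w=(\nabla e-e\nabla\log\lambda)/f$, so $\|w\|_{(r)}\le CG\|e\|_{(r)}$. By (16) and Lemmas 4.1(a) and 4.3(a),
$$\varepsilon B^2+H(e)/G\le CG\,r\sqrt\varepsilon\,X(e).$$
Together with (17) this gives $X(e)^2\le CG^3r\sqrt\varepsilon\,X(e)+C\varepsilon r^2$. Hence
$$X(e)\le CG^3r\sqrt\varepsilon,\qquad B\le CG^2r. \tag{18}$$

By Lemma 4.3(a,c), condition (17) holds with $G=\Gamma$. So $\|f-F\lambda\|_\infty\le C\Gamma B\le C\Gamma^3r$, and therefore $\|e\|_\infty\le Cr^{1/2}$. It follows that $g_f/g_\lambda=1+O(r^{1/2})$ uniformly, and that $\|\mathfrak Mf-\lambda\|_\infty\le Cr^{1/2}$.

Lemma 4.3(d) now shows that (17) holds with $G=1$. From (18), Lemma 4.1(a) and (16) we conclude that
$$X(e)\le Cr\sqrt\varepsilon,\qquad\|e\|\le Cr^2,\qquad\|\nabla e\|\le Cr,\qquad Z(f)\ge-C\varepsilon. \tag{19}$$
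This proves B for every fixed point. ∎

We record one consequence. For $\varphi\in L^2$, the Cauchy–Schwarz inequality gives $H(\varphi)\le b\int g_\lambda\varphi^2\le C\|\varphi\|^2$ and
$$|\langle g_f-g_\lambda,\varphi\rangle|=\Big|\sum\nolimits'y_S\frac{e(S)\varphi(S)}{f(S)\lambda(S)}\Big|\le Cr\sqrt\varepsilon\,H(\varphi)^{1/2}. \tag{20}$$
So $\|g_f-1\|\le Cr\sqrt\varepsilon$. Every fixed point is therefore a reference, with $\zeta_1=e$ and $\zeta_2=f(g_f-1)$.

### 4.3 Convergence from every starting value

**Proof of Theorem 4.1A:** Let $u$ be a fixed point. Lemma 4.2 can be written as
$$\mathrm{KL}(u,Ff)+D(u,f)\le\mathrm{KL}(u,f)+R(f), \tag{21}$$
where $R(f)=\langle u-\mathfrak Mu,\log(f/u)\rangle+\ell(f)-\ell(u)$. The remainder $R$ has no evident sign. The main step is to bound it by the dissipation of the preceding iteration:
$$R(Ff)\le\tfrac12D(u,f)\quad\text{for every positive continuous }f. \tag{22}$$
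Put $f'=Ff$ and $\varepsilon B^2=D(u,f)$.

*Large $B$.* Since $\int f'=\int u$, Lemma 4.1(c) and (19) give
$$\ell(f')-\ell(u)=Z(f')-Z(u)\le C\varepsilon. \tag{23}$$
By Lemma 4.3(b), $R(f')\le C\varepsilon(1+B+r^{1/2}B^2)$. This proves (22) when $B$ exceeds a constant $B_0\ge1$.

*Small $B$.* Let $B\le B_0$ and $e=f'-u$. Using (10) and $\int e=0$,
$$R(f')=\langle\mathfrak Mu-u,\psi(f'/u)\rangle-\Psi(u,f').$$
We have $\psi(f'/u)\le e^2/(uf')$, $\nabla\{\psi(f'/u)\}=(e/f')\nabla(e/u)$ and $\|\nabla u\|\le C$. So Lemma 4.3(c) gives
$$\|\psi(f'/u)\|\le C\Gamma^2B\|e\|,\qquad\|\nabla\{\psi(f'/u)\}\|\le C\Gamma^3B^2,\qquad\Psi(u,f')\ge cH(e)/\Gamma.$$
By Lemma 4.1(a), $\varepsilon\|e\|\le Cr\sqrt\varepsilon\{H(e)^{1/2}+\sqrt\varepsilon\,\Gamma B\}$. Lemma 4.3(a) now yields
$$R(f')\le C\Gamma^2Br\sqrt\varepsilon\,H(e)^{1/2}+C\varepsilon r\Gamma^3B^2-cH(e)/\Gamma\le C(r^2\Gamma^5+r\Gamma^3)\,\varepsilon B^2.$$
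The factor in parentheses tends to zero with $r$. This proves (22).

*The iteration.* For $j\ge1$ let $D_j=D(u,f^{j-1})$ and $\Phi_j=\mathrm{KL}(u,f^j)+D_j$. Both summands are nonnegative. By (21) and (22), $\Phi_{j+1}\le\Phi_j-D_j/2$. By Lemma 4.3(b), $\Phi_j\le CD_j/\varepsilon$. Hence
$$\Phi_{j+1}\le(1-c\varepsilon)\Phi_j.$$
Whatever the starting value, $f^1\ge\exp(-C/\varepsilon)$. So Lemma 4.2 and (23) give $\Phi_2\le C/\varepsilon$.

Finally,
$$\|f^j-u\|_\infty\le C\varepsilon^{-1}(D_j/\varepsilon)^{1/2}.$$
This follows from Lemma 4.3(c) if $D_j\le\varepsilon B_0^2$, and from $f^j\le C/\varepsilon$ otherwise. Thus $\|f^j-u\|_\infty\le C\varepsilon^{-2}\exp(-c\varepsilon j)$ for $j\ge2$, and the case $j=1$ follows from $f^1\le C/\varepsilon$. Starting the iteration at any other fixed point shows that it equals $u$. ∎

### 4.4 Local-EM and penalized likelihood

**Proof of Theorem 4.1C:** Put $u=\lambda_h$, $\omega=(r/\delta)^{1/2}$, $\gamma=g_u-1$ and $\zeta=\mathfrak Mu-u=u\gamma$. Note that $\sqrt\alpha\le\omega$, $r^{1/2}\le\omega$ and $\varepsilon\le\omega r\sqrt\varepsilon$.

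*A sharper bound on $\zeta$.* Let $P=P_{r^2}$. By (2), $\|1_S-P1_S\|_1\le C\omega^2|S|$. So for $\varphi\in L^2$,
$$\langle\varphi,1_S-P1_S\rangle^2\le C\omega^2|S|\int\varphi^2(1_S+P1_S).$$
Summing over cells gives
$$H(\varphi-P\varphi)\le C\omega^2\int\varphi^2(g_\lambda+Pg_\lambda)\le C\omega^2\|\varphi\|^2.$$
By (20) and Lemma 4.1(b), $\|\gamma-P\gamma\|\le C\omega r\sqrt\varepsilon$. Since $\|P\gamma\|_{(r)}\le C\|\gamma\|$, Lemma 4.3(a) gives
$$c\|\gamma\|^2\le\langle\zeta,P\gamma\rangle+\langle\zeta,\gamma-P\gamma\rangle\le C(\varepsilon+\omega r\sqrt\varepsilon)\|\gamma\|.$$
Hence $\|\zeta\|\le C\omega r\sqrt\varepsilon$.

*Expansion of $\mathcal L$.* Let $f\in H^1$ with $a/2\le f\le2b$, and put $e=f-u$ and $\varphi=e/u$. Expanding the square,
$$\frac{|\nabla f|^2}f-\frac{|\nabla u|^2}u=f|\nabla\log(f/u)|^2+2\nabla\varphi\cdot\nabla u+e|\nabla\log u|^2.$$
The penalty in $\mathcal L$ equals $(\varepsilon/2)\int|\nabla f|^2/f$. With $V^2=H(e)+\varepsilon\|\nabla\varphi\|^2$, (10) therefore gives
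$$\mathcal L(f)-\mathcal L(u)\le-cV^2+\langle\zeta+\varepsilon\Delta u,\varphi\rangle-\frac\varepsilon2\langle|\nabla\log u|^2,e\rangle. \tag{24}$$

Let $w=\log(u/\lambda)$. By (19), $\|\nabla w\|\le Cr$. Since $\mathfrak Mu$ is bounded, $\|\nabla w\|_\infty\le C\varepsilon^{-1/2}$. Interpolation gives $\|\nabla w\|_{2p/(p-1)}\le C\Gamma r$. From $\nabla e=u\nabla\varphi+e(\nabla\log\lambda+\nabla w)$, Hölder's inequality and (13), we get $\|\nabla e\|\le C(\|\nabla\varphi\|+\|e\|)$. As $\varepsilon\|e\|^2\le Cr^2X(e)^2$, it follows that $X(e)\le CV$.

*The two linear terms.* We have $u=P_\varepsilon\mathfrak Mu$ and $\zeta=(I-P_\varepsilon)\mathfrak Mu$. With $x=4\pi^2\varepsilon|k|^2$, the Fourier coefficients of $\zeta+\varepsilon\Delta u$ are therefore $[1-x/\{\exp(x)-1\}]\hat\zeta(k)$ for $k\neq0$, and zero for $k=0$. The bracket lies in $[0,\sqrt x]$. Thus
$$|\langle\zeta+\varepsilon\Delta u,\varphi\rangle|\le\|\zeta\|\sqrt\varepsilon\,\|\nabla\varphi\|\le C\omega r\sqrt\varepsilon\,V.$$

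For the last term of (24), let $q_0=|\nabla\log\lambda|^2$, which is bounded in $H^1$. Because $d+1\ge2$, the symbol of $W^{-1}$ is at most $C(1+r^2|k|^2/\alpha)$. By Lemma 4.1(a),
$$\varepsilon|\langle q_0,e\rangle|\le C\varepsilon(1+r/\sqrt\alpha)X(e)=C(\sqrt\alpha+r)\,r\sqrt\varepsilon\,X(e).$$
Also $\big||\nabla\log u|^2-q_0\big|\le C|\nabla w|+|\nabla w|^2$. By Hölder's inequality and (13), this difference contributes at most
$$C\varepsilon\big(r\|e\|+\Gamma^2r^2\|e\|_p\big)\le C\Gamma^2r\cdot r\sqrt\varepsilon\,X(e).$$
Both contributions are at most $C\omega r\sqrt\varepsilon\,V$. So (24) becomes
$$\mathcal L(f)-\mathcal L(u)\le-cV^2+C\omega r\sqrt\varepsilon\,V.$$
The function $u$ belongs to the set over which $\mathcal L$ is maximized. For a maximizer, then, $V\le C\omega r\sqrt\varepsilon$, and $\|e\|\le CV/\sqrt\alpha\le C\omega r^2$. ∎

## 5 Examples

### 5.1 Voronoi maps

Let $\mathcal X\subset\mathbb R^d$ be any set whose points are at least one unit apart and which meets every closed ball of radius $R_0$. Square and hexagonal lattices qualify, as do irregular patterns. Take, independently, a uniform orthogonal matrix $O$, a scale $\sigma$ uniform on $[1,2]$ and a uniform point $z\in\mathcal M$. Form the Voronoi map on $\mathcal M$ of the points
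$$\delta\sigma O\mathcal X\cap[-(1-\delta)/2,(1-\delta)/2]^d,$$
breaking ties measurably, and translate it by $z$.

**Proposition 5.1.** *There are $\delta_0$ and $\kappa$, depending only on $d$ and $R_0$, such that independent maps of this kind are well mixed for all $\delta\le\delta_0$.*

**Proof:** Constants here depend only on $d$ and $R_0$. The points are $\delta$-separated on $\mathcal M$, and every location is within $C\delta$ of one of them. Up to its boundary, each cell $S$ is therefore convex, has diameter at most $C\delta$ and contains a ball of radius $\delta/2$. Taking the centre of this ball as origin, $\partial_tS$ lies, up to a null set, in $(1+2t/\delta)S\setminus(1-2t/\delta)_+S$. So the map is $\delta$-regular, and its law is translation invariant by construction.

At least $c\delta^{-d}$ points of $\mathcal X$ lie within $1/(8\delta)$ of the origin. The cell of each is a translate of $\delta\sigma OV$, where $V$ is its Voronoi cell in $\mathcal X$. Each such $V$ lies between concentric balls of radii $1/2$ and $R_0$. To prove (3), it suffices to show, uniformly over convex bodies of this kind, that
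$$\mathrm E|\hat1_V(R\sigma\vartheta)|^2\ge c(1+R)^{-(d+1)},\qquad R\ge0.$$
Here $\vartheta$ is uniform on the unit sphere and the Fourier transform is taken on $\mathbb R^d$.

Let $\chi\ge0$ be a nonzero smooth radial function, supported in $1\le|x|\le2$ and bounded by the density of $\sigma\vartheta$. The expectation is at least
$$I_V(R)=\int\chi(x)|\hat1_V(Rx)|^2\,\mathrm dx.$$
Since $\int\hat\chi=\chi(0)=0$, for $R>0$ we have
$$I_V(R)=-R^{-d}\int\hat\chi(x)\,|V\setminus(V+x/R)|\,\mathrm dx.$$

For a unit vector $\theta$, let $s_V(\theta)$ be the volume of the projection of $V$ onto $\theta^\perp$. Chord length in direction $\theta$ is concave on this projection and has maximum at least one. For $t\le1$ it is therefore at least $t$ on a fraction at least $(1-t)^{d-1}$ of the projection. Hence $|V\setminus(V+t\theta)|=t\,s_V(\theta)+O(t^2)$, and this is trivially true for $t>1$ as well. If $\bar s_V\ge c$ is the spherical mean of $s_V$, then
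$$I_V(R)=-R^{-d-1}\bar s_V\int|x|\hat\chi(x)\,\mathrm dx+O(R^{-d-2}).$$
The identity $|x|=c_d\int\{1-\cos(2\pi x\cdot y)\}|y|^{-d-1}\,\mathrm dy$, with $c_d>0$, shows that
$$-\int|x|\hat\chi(x)\,\mathrm dx=c_d\int\chi(y)|y|^{-d-1}\,\mathrm dy>0.$$
This proves the bound for large $R$.

For bounded $R$, $I_V(R)$ is positive because $\hat1_V$ is analytic and nonzero at the origin. It is continuous in $(V,R)$, and the bodies $V$ form a compact family up to translation, by Blaschke's selection theorem. So it is bounded below. ∎

**Remark:** Some condition like (3) is needed. If all $T$ maps coincide, the summed counts are sufficient. Theorem 3.1A with $T=1$ then bounds the minimax risk below by $c\delta^{2\beta}$, however large $n$ and $T$ are.

### 5.2 Panel counts

Take $d=1$, with time periodic. Each of $n$ subjects contributes one map, so $T=n$. If the visit schedules are well mixed with spacing of order $\delta$, the minimax integrated squared error has order
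$$\max\big\{n^{-2\beta/(2\beta+1)},\ (\delta^2/n)^{2\beta/(2\beta+3)}\big\}.$$
Panel observation thus matches the rate of continuous observation precisely when $\delta=O(n^{-1/(2\beta+1)})$. For fixed $\delta$ and $\beta=2$, local-EM attains the optimal order $n^{-4/7}$ in probability, with $h\asymp n^{-2/7}$.

### 5.3 Disease maps

Take $d=\beta=2$, with well mixed maps and $\delta$ fixed. Exact locations would give integrated squared error of order $n^{-2/3}$. Counts on $T$ maps give
$$\max\{n^{-4/9},\ T^{-2}\},$$
so extra maps stop improving the rate at $T\asymp n^{2/9}$.

If $T\ge Cn^{2/9}\log n$, local-EM with $h\asymp n^{-5/18}$ is rate optimal in probability. Its $L^2$ error is $O_P(n^{-2/9})$, while its distance from the penalized likelihood estimate is $O_P(n^{-5/18})$. The bandwidth is much smaller than the resolution $n^{-1/9}$, which in turn is much smaller than a cell.

## 6 Discussion

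In this model the value of changing boundaries is governed by (4). The number of reported counts allows a resolution of $\delta T^{-1/d}$, however small the pieces of the overlay may be. Detail below the cell size is seen only near cell boundaries, and this produces the exponent $d+1$.

Theorem 4.1 supports the pairing of local-EM with penalized likelihood that Fan et al. suggested. They reached it through a kernel that depends on the intensity. Part C shows that, when $r/\delta\to0$, the ordinary Gaussian kernel already gives the pairing to first order.

The results have limits. The domain is periodic and the cells have comparable sizes. Theorem 3.1 extends to known cell offsets $\mathcal O_S\asymp n/T$ that are determined by the map, on putting $y_S=N_S/\mathcal O_S$, since the information, mean and covariance bounds keep their form. Theorem 4.1 is proved only for constant offsets, $d\le2$, $\beta=2$ and the undiscretized iteration. It holds with high probability and makes no claim about every data set. We do not know whether the logarithm in (8) is necessary for local-EM, and we have not treated data-driven bandwidths.

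## A Appendix

### A.1 Proof of Lemma 4.1

We use Markov's inequality at most twice, each time with failure probability $\eta/3$. Every other failure probability tends to zero with $r$, uniformly under (8).

**The score in $L^2$.** Given the maps, $\xi=\sum'\{y_S-\lambda(S)\}1_S/\lambda(S)$ has mean zero and covariance at most $(an)^{-1}\bar\Pi$. By Lemma 3.1(b) and (9),
$$\mathrm E\langle\xi,W^{-1}\xi\rangle\le Cr^{-d}/n\le C\varepsilon r^2.$$
By Markov's inequality we may assume that
$$\langle\xi,W^{-1}\xi\rangle\le C\varepsilon r^2. \tag{25}$$
We have $W\preceq2I$. The symbol of $(I-P_{r^2})^2W$ vanishes at $k=0$, and elsewhere it is at most
$$C\min(1,r|k|)^4\,\alpha\{1+(r|k|)^{-d-1}\}\le C\alpha.$$
Since $\alpha r^2=\varepsilon$, the first two bounds in (b) follow. For the third bound, and for (c), we separate two cases.

**Few maps: $T\le(\delta/r)^dr^{-2}$.** There are at most $\kappa r^{-d-2}$ cells in all, and by (9) each count has mean at least $cr^{-2}$. Chernoff's bound shows that, with probability tending to one,
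$$|y_S/\lambda(S)-1|\le r^{1/2}\quad\text{for every cell}. \tag{26}$$
This gives $\|\xi\|_\infty\le r^{1/2}$. Maximizing over each $f(S)$ separately gives
$$Z(f)\le\sum\nolimits'\{y_S-\lambda(S)\}^2/\lambda(S)\quad\text{for all }f.$$
The right side has mean at most $\kappa r^{-d-2}/n\le\kappa\varepsilon$. Markov's inequality gives (c).

**Many maps: $T>(\delta/r)^dr^{-2}$.** Divide $\mathcal M$ into cubes $U$ of side $t=1/\lceil r^{-(d+3)/(d+1)}\rceil$. By (9),
$$(t/\delta)^{d+1}\le\varepsilon,\qquad t/\delta\le r^{2/3},\qquad\min(T,n\delta^d)\,t/\delta\ge c/r.$$
Put
$$\chi_U=\sum\nolimits'\frac{y_S}{\lambda(S)}\,1\{S\text{ cuts }U\}.$$
In one map, the number of cells that cut $U$ is bounded by a constant. By translation invariance its mean is at most $\mathrm E\sum_S|\partial_{\sqrt dt}S|\le Ct/\delta$. By Chernoff's bound, at most $CTt/\delta$ cells from all the maps cut $U$, except with probability $\exp(-c/r)$. Their total count is then Poisson with mean at most $Cn\delta^dt/\delta$. A second Chernoff bound and a union bound show that, with probability tending to one,
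$$\chi_U\le Ct/\delta\quad\text{for all }U. \tag{27}$$

At the centre of a cube, $g_\lambda$ is conditionally a weighted sum of independent Poisson variables. Its mean is one and its weights are at most $C/(n\delta^d)\le Cr^4$. By Bernstein's inequality it is within $r$ of one at every centre, with probability tending to one. It varies by at most $\chi_U\le Cr^{2/3}$ over $U$. Hence $\|\xi\|_\infty\le r^{1/2}$, and in particular $\sum'y_S\le2b$.

To prove (c), extend $Z$ to finite measures and set $\tilde Z(\mu)=Z\{(\mu+\lambda)/2\}$. By concavity, $Z(f)\le2\tilde Z(f)$. Let $f=P_\varepsilon q$ be as in (c), so that $f\le C/\varepsilon$. We replace $f$ by a member of a fixed finite family in three steps, each of which lowers $\tilde Z$ by at most $C\varepsilon$.

First, subdivide the cubes into a grid of mesh of order $\varepsilon^3$, and move the mass of each small cube to its centre. The resulting measure $\mu$ has the same total mass as $f$, and
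$$|\mu(S)-f(S)|\le C\varepsilon^{-1}(\varepsilon^3/\delta)|S|\le C\varepsilon|S|.$$
So $\tilde Z(\mu)\ge\tilde Z(f)-C\varepsilon$.

Second, in each $U$ draw $k_U=\lceil\mu(U)t^{-d}\rceil$ independent points from $\mu$ conditioned on $U$. Give each the mass $\mu(U)/k_U\le t^d$. The resulting measure $\mu'$ has mean $\mu$ and the same total mass, and
$$\operatorname{Var}\mu'(S)\le t^d\sum_{U\text{ cut by }S}\mu(U).$$
The second derivative of $x\mapsto\log\{x+\lambda(S)\}$ is at least $-\lambda(S)^{-2}$ for $x\ge0$. Taking expectations over these draws only, and using (27),
$$\tilde Z(\mu)-\mathrm E\tilde Z(\mu')\le\sum\nolimits'y_S\frac{\operatorname{Var}\mu'(S)}{\lambda(S)^2}\le C(t/\delta)^d\sum_U\mu(U)\chi_U\le C\varepsilon.$$
Choose a realization with $\tilde Z(\mu')\ge\tilde Z(\mu)-C\varepsilon$. It has at most $(2b+1)t^{-d}$ points, counted with repetition.

Third, round the mass of each point up to a multiple of $\varepsilon t^d$. This does not decrease any logarithmic term, and it raises the total mass by at most $C\varepsilon$.

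The result lies in a deterministic family whose log-cardinality is at most
$$Ct^{-d}\log(1/r)=o(r^{-d-2}),$$
because $d(d+3)<(d+1)(d+2)$. For each member, $\exp(n\tilde Z)$ is a likelihood ratio and has mean one. So $\mathrm P(\tilde Z>\varepsilon)\le\exp(-n\varepsilon)\le\exp(-r^{-d-2})$. A union bound proves (c).

**Part (a).** It suffices to prove $\langle e,We\rangle\le CX(e)^2$. The other inequality then follows from (25) and $\varepsilon=\alpha r^2$.

Suppose first that $r=\delta$ and there are few maps. By (26), $H(e)\ge(a/2)\langle e,\bar\Pi e\rangle$. Lemma 3.1(a) then gives $\|e\|^2\le CX(e)^2$, which suffices. In all other cases $T\ge A_0(\delta/r)^d\log(1/r)$, provided that $r$ is small.

Let $m_S=n\lambda(S)/T$ and $\tilde N_S=\min(N_S,1+m_S)$. Since $\min(x,y)\ge x-x^2/(4y)$, the conditional mean of $\tilde N_S$ lies between $3m_S/4$ and $m_S$. Define independent operators
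$$H_i=\frac1n\sum_{S\in\mathcal S_i}\frac{\tilde N_S}{|S|^2}\,1_S\otimes1_S.$$
Then $\sum_i\langle e,H_ie\rangle\le H(e)$, and
$$0\preceq H_i\preceq C\Big(\frac1T+\frac1{n\delta^d}\Big)\Pi_i,\qquad c_3Q\preceq\sum_i\mathrm EH_i\preceq b\,\mathrm E\bar\Pi,$$
where $c_3=3a/(4\kappa)$. By Lemma 3.1(c) there is a constant $C_1$ with
$$\alpha\|e\|^2\le C_1\{\langle e,Qe\rangle+\varepsilon\|\nabla e\|^2\}. \tag{28}$$
Put
$$c_4=\frac{c_3}{4C_1},\qquad\mathcal G=\sum_i\mathrm EH_i+c_4\alpha I,\qquad L_i=\mathcal G^{-1/2}H_i\mathcal G^{-1/2}.$$
Since $\mathcal G\succeq cW$, Lemma 3.1(b) and (9) give, for small $r$,
$$0\preceq L_i\preceq\tau I,\quad\tau=\frac C{A_0\log(1/r)},\qquad\sum_i\mathrm EL_i\preceq I,\qquad\operatorname{tr}\sum_i\mathrm EL_i\le Cr^{-d}.$$

We use the following matrix Bernstein inequality (Tropp 2015, Theorem 7.7.1). Let independent centred Hermitian matrices have largest eigenvalue at most $\tau$, and let the sum of their second moments be at most $\Sigma$, with $v=\|\Sigma\|_{\rm op}$. For $x\ge\sqrt v+\tau/3$, the largest eigenvalue of their sum is at least $x$ with probability at most
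$$4\,\frac{\operatorname{tr}\Sigma}v\exp\Big(-\frac{x^2/2}{v+\tau x/3}\Big).$$
Apply it with $x=1/2$ to the compressions of $\mathrm EL_i-L_i$ to the frequencies $|k|\le R$. For $\Sigma$ take the compression of $\tau(\sum_i\mathrm EL_i+1\otimes1)$, so that $\tau\le v\le2\tau$. The failure probability is at most $Cr^{-d}\exp(-c/\tau)$, uniformly in $R$. This tends to zero with $r$ if $A_0$ is large. Letting $R\to\infty$, we obtain, with probability tending to one,
$$H(e)+c_4\alpha\|e\|^2\ge\tfrac12\langle e,\mathcal Ge\rangle\ge\tfrac12c_3\langle e,Qe\rangle\quad\text{for all }e.$$
Substituting (28) on the left gives $\langle e,Qe\rangle\le CX(e)^2$. A second use of (28) gives $\langle e,We\rangle\le CX(e)^2$. ∎
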